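# Coalition Structure Generation over Nearly Planar Graphs and Grids: Tight Bounds for Dynamic and Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the separator bounds for *coalition structure generation over graphs* can be improved. For valuations that are independent of disconnected members, Voice, Polukarov and Jennings solve the problem in time $2^{O(n^c\log n)}$ on subgraph-closed classes with efficiently computable separators of size $O(n^c)$. We prove that pure dynamic programs (max-plus circuits) and linear programs (extended formulations) cannot avoid the logarithm, even for edge sum valuations. For every rational $0<c<1$, both need size $2^{\Omega(n^c\log n)}$ on some such class. Examples are two-layer grids for $c=1/2$, and grids of dimension $d\ge3$ for $c=1-1/d$.

We then determine how the logarithm emerges as a graph departs from planarity. Given a drawing with $x$ crossings, we solve the problem in time $2^{O(\sqrt{n\lambda}+\lambda\sqrt x)}$, where $\lambda=\log(2+x/\sqrt n)$. For all $x\le n^2/\log^4n$, this exponent is optimal in both models, up to a constant factor. The lower bounds use no complexity hypothesis. For unrestricted algorithms we obtain reductions: for instance, a 3-SAT problem with $m$ clauses fits into a two-layer grid with $O(m^2/\log^2m)$ nodes.

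## 1. Introduction

*Coalition structure generation* asks for a partition of a set of agents into coalitions of maximum total value. Voice, Polukarov and Jennings (2012) placed the agents on the nodes of a graph, and required that non-adjacent agents do not influence each other's marginal contributions. Their problem, called GCSG, includes weighted correlation clustering and welfare maximisation in weighted graph games. In applications such as image segmentation and the design of physical networks, the graph is often a grid or is close to planar.

Voice et al. solve GCSG by a dynamic program that lists every partition of a separator. Separators of size $O(n^c)$ thus lead to time $2^{O(n^c\log n)}$. Their hardness result encodes $\Theta(\sqrt n)$ clauses in a planar graph with $n$ nodes, and they ask for the remaining logarithmic gap to be closed. On planar graphs the logarithm can be removed, because a few colours suffice to tell neighbouring coalitions apart. However, this argument fails for a grid with diagonals, for a three-dimensional grid, and for their general separator bound.

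In this paper we show that, in all three cases, dynamic and linear programs must pay the logarithm. We also find what lies between these cases and the planar one. As crossings are added to a planar graph, the best exponent rises from $\sqrt n$ to $\sqrt{n\log n}$, stays there over a polynomially wide range, and only then reaches $\sqrt n\log n$. Attaining the middle value takes a new algorithm, whose tree decomposition depends on the unknown solution.

Section 2 defines the models and states the results. Section 3 builds hard instances over general graphs, and Section 4 gives the algorithm. Section 5 fits the hard instances into graphs with small separators, grids, and graphs with few crossings. Section 6 discusses related work and Section 7 concludes.

## 2. Coalition Structure Generation over Graphs

We first fix notation, then describe the problem and the two models of computation, and finally list our results.

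### 2.1 Graph–Theoretic Definitions and Notation

Logarithms are binary, and $[s]=\{1,\dots,s\}$. A graph $G=(N,E)$ is simple and has $n=|N|$ nodes. In a *drawing*, edges are simple curves that avoid all nodes but their ends, and each crossing involves two edges. The node sets of a tree decomposition are its *bags*. For $D\subseteq N$, we write $\partial D$ for the set of neighbours of $D$ outside $D$. A *separator* is a node set whose removal leaves two mutually non-adjacent parts, each with at most $2n/3$ nodes.

For $d\ge3$, let $Q_d(L)$ be the grid on $[L]^d$. Let $Q_2(L)$ be the *two-layer* grid on $[L]^2\times[2]$.

### 2.2 Model

A *coalition structure* $\mathcal C$ over a set is a partition of that set. Its restriction to a subset $X$ is $\mathcal C(X)$. We write $s\sim t$ if $s$ and $t$ share a coalition, and $[s\sim t]$ for the corresponding bit. The structure is *connected* if each coalition induces a connected subgraph.

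A function $v$ on subsets of $N$, with $v(\emptyset)=0$, is *independent of disconnected members* (IDM) if
$$v(C\cup\{s\})-v(C)=v(C\cup\{s,t\})-v(C\cup\{t\})$$
for all distinct non-adjacent $s,t\notin C$. The GCSG problem is to maximise $v(\mathcal C)=\sum_{C\in\mathcal C}v(C)$. An evaluation of $v$ or an arithmetic operation counts as one step.

We use two facts from Voice et al. (2012, Lemmas 1 and 3). First, structures over $X$ and $Y$ that agree on $X\cap Y$ have a common extension to $X\cup Y$. Second, if no edge joins $X\setminus Y$ to $Y\setminus X$, then every structure $\mathcal E$ over $X\cup Y$ satisfies
$$v(\mathcal E)=v(\mathcal E(X))+v(\mathcal E(Y))-v(\mathcal E(X\cap Y)).\tag{1}$$

An *edge sum* valuation has a weight $v_e$ on each edge, and $v(C)$ is the total weight inside $C$. It is IDM. The *incidence vector* of a structure is $([s\sim t])_{\{s,t\}\in E}$, and $P(G)$ is the convex hull of all incidence vectors. Edge sum GCSG is linear optimisation over $P(G)$. Our lower bounds concern two models for it.

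* A *max-plus circuit* for $G$ has the weights $v_e$ and the constant $0$ as inputs, and binary gates $+$ and $\max$. It outputs the optimal value for all real weights. On edge sum valuations, the dynamic program of Voice et al. is such a circuit, of size $2^{O(w\log w)}n$ for a decomposition of width $w\ge2$.
* An *extended formulation* of a polytope $P$ is a polyhedron of which $P$ is an affine image. The least number of inequalities in one is $\operatorname{xc}(P)$. We write $\operatorname{xc}(G)$ for $\operatorname{xc}(P(G))$.

For a 3-CNF formula $F$, let $P_F$ be the convex hull of its satisfying assignments.

**Definition 1** *An edge-weighted graph* represents *$F$ if there are a number $K$ and an affine map $\pi$ such that no structure has value above $K$, and $\pi$ maps the incidence vectors of the structures of value $K$ onto the set of satisfying assignments of $F$.*

All our representations, including the number $K$, are computed in polynomial time. The next lemma is standard, and is proved in the appendix.

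**Lemma 1** *If $G$ has a max-plus circuit of size $S$, then $\operatorname{xc}(G)=O(S)$. If some weighting of $G$ represents a satisfiable formula $F$, then $\operatorname{xc}(G)\ge\operatorname{xc}(P_F)$.*

It therefore suffices to prove upper bounds for circuits and lower bounds for extended formulations.

### 2.3 Our Main Results

Define
$$\lambda=\log\big(2+x/\sqrt n\big),\qquad \Phi(n,x)=\sqrt{n\lambda}+\lambda\sqrt x .$$

**Theorem 1** *Given a graph with $n$ nodes and a drawing with at most $x$ crossings, the GCSG problem can be solved in $2^{O(\Phi(n,x))}$ steps for any IDM valuation. The graph also has a max-plus circuit of size $2^{O(\Phi(n,x))}$.*

**Theorem 2** *There is an $\varepsilon>0$ such that, for all large $n$ and all $0\le x\le n^2/\log^4n$, some graph $G$ with at most $n$ nodes, drawn with at most $x$ crossings, has $\operatorname{xc}(G)\ge2^{\varepsilon\Phi(n,x)}$. Moreover, every 3-CNF formula with at most $\varepsilon\Phi(n,x)$ clauses is represented by a graph within these bounds on nodes and crossings, with integer weights in $[-3,3]$.*

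In both models, the optimal worst-case exponent thus has the following orders.

| Crossings | Exponent |
|---|---|
| $x=O(\sqrt n)$ | $\sqrt n$ |
| $x=\sqrt n\log n$ | $\sqrt{n\log\log n}$ |
| $n^{1/2+\delta}\le x\le n/\log n$, for fixed $\delta>0$ | $\sqrt{n\log n}$ |
| $n\le x\le n^2/\log^4n$ | $\sqrt x\log n$ |

The full logarithm is already needed on grids.

**Theorem 3** *Fix $d\ge2$. Both $\operatorname{xc}(Q_d(L))$ and the size of a smallest max-plus circuit for $Q_d(L)$ are $2^{\Theta(L^{d-1}\log L)}$. Moreover, every 3-CNF formula with $m$ clauses is represented by some $Q_d(L)$ with $L^{d-1}=O(m/\log m)$, with weights in $\{-1,0,1\}$.*

**Corollary 1** *The $L\times L$ grid has $\operatorname{xc}=2^{O(L)}$. With both diagonals added to every cell, it has $\operatorname{xc}=2^{\Theta(L\log L)}$.*

Finally, the general separator bound of Voice et al. (2012, Lemma 5) is tight in both models for every rational exponent.

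**Theorem 4** *For every rational $0<c<1$ there is a subgraph-closed class of graphs of maximum degree three in which separators of size $O(n^c)$ can be found in polynomial time, and for which the following hold. For all large $n$, some member $G$ with at most $n$ nodes has $\operatorname{xc}(G)=2^{\Omega(n^c\log n)}$. Every 3-CNF formula with $m$ clauses is represented by a member with $O((m/\log m)^{1/c})$ nodes and weights $\pm1$.*

The lower bounds do not cover arbitrary algorithms. For these, the representations show that removing the logarithm on the graphs of Theorem 3 or 4 would solve 3-SAT in time $2^{O(m/\log m)}$.

## 3. General Graphs

In this section we represent formulas by graphs made of blocks with very few edges between them. The saving comes from letting one edge carry the identity of a coalition, which is worth $\Theta(\log m)$ bits. Throughout, $m$ is large and $1\le B\le m^{1/4}$.

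**Definition 2** *A 3-CNF formula is $(m,B)$-split if every variable occurs $O(1)$ times, and its variables and clauses are divided into $B$* blocks *as follows. Each block has $O(m\log m/B)$ members, and is involved in $O(m/B)$ occurrences whose variable and clause lie in different blocks.*

The implied constants are absolute, and are those given by the next lemma.

**Lemma 2** *(a) Every 3-CNF formula with at most $m$ clauses can be converted into an $(m,B)$-split formula whose satisfying assignments project onto those of the original. (b) Some $(m,B)$-split formula $F$ has $\operatorname{xc}(P_F)=2^{\Omega(m)}$.*

Part (b) rests on the lower bound of Göös, Jain and Watson (2018) for the lifted Tseitin problem, which we now state. A connected graph $\Gamma$ is *$k$-routable* if it has $2k+1$ terminals such that any disjoint pairs of terminals can be joined by edge-disjoint paths. Label the vertices of $\Gamma$ by bits of odd sum. An assignment of bits to the edges *violates* a vertex if their sum at that vertex differs from its label modulo 2. Some vertex is always violated.

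**Fact (Göös et al., 2018)** *There is a fixed function $g:\mathcal X\times\mathcal Y\to\{0,1\}$ on finite sets such that, for every $k$-routable $\Gamma$, the matrix*
$$M(\xi,\eta)=\#\{\text{vertices violated by }(g(\xi_e,\eta_e))_e\}-1,\qquad \xi\in\mathcal X^{E(\Gamma)},\ \eta\in\mathcal Y^{E(\Gamma)},$$
*has nonnegative rank $2^{\Omega(k)}$.*

**Proof of Lemma 2:** For (a), give each occurrence its own copy of the variable, and join the copies by a cycle of implications. Then distribute the $O(m)$ variables and clauses evenly among the blocks.

For (b), let $r=\lceil m/B^2\rceil$ and $t=Br=\Theta(m/B)$. A Beneš network is a connected graph of bounded degree with $O(t\log t)$ vertices, which realises every bijection from its $t$ inputs to its $t$ outputs by disjoint paths (Beneš, 1965). Take three stages of $B$ such networks. Match the outputs of each of the first two stages to the inputs of the next, with $r$ edges between each two networks in consecutive stages. The $Bt\ge m$ inputs of the first stage are the terminals. Join each terminal to the corresponding output of the last stage, and call the resulting graph $\Gamma$.

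A permutation of the terminals gives a $t$-regular bipartite multigraph between the networks of the first and last stages. Split it into $t$ perfect matchings, and send $r$ of them through each middle network. This routes the permutation along edge-disjoint paths, so $\Gamma$ is $\lfloor(m-1)/2\rfloor$-routable. Let block $j$ consist of the $j$th network of each stage. It has $O(m\log m/B)$ vertices, and $O(m/B)$ edges leave it.

The formula $F$ chooses one value $\xi_e\in\mathcal X$ for each edge. For each vertex $u$ and each tuple $\tau$ of values on the edges at $u$, it has a variable $z_{u,\tau}$, forced to be true exactly when $\xi$ agrees with $\tau$. This takes $O(1)$ variables and clauses per vertex and edge. Put those of a vertex in its block, and those of an edge in the block of one of its ends. Then $F$ is $(m,B)$-split.

For fixed $\eta$, the number of violated vertices is a sum of variables $z_{u,\tau}$. This sum is at least 1 on $P_F$, and the slack at an assignment encoding $\xi$ is $M(\xi,\eta)$. A matrix of slacks of valid inequalities has nonnegative rank at most $\operatorname{xc}(P_F)+1$ (Yannakakis, 1991), so the Fact applies. □

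We pass from formulas to graphs through an intermediate language. A *network* has a set of nodes and constraints of four kinds:

* *equality*: $s\sim t$;
* *inequality*: $s\not\sim t$;
* $\operatorname{choice}(s;t,u)$: $s\sim t$ or $s\sim u$;
* $\operatorname{uniform}(s,t,u)$: the three nodes are all together or pairwise apart.

It also has *probes*. A probe is a pair of nodes $(s,t)$, and its value is $[s\sim t]$. The probes are paired up by *links*, each demanding either equal or opposite values. A *solution* is a coalition structure that satisfies all constraints and links. The network *encodes* $F$ if the values that solutions give to certain probes are exactly the satisfying assignments of $F$.

The *diagram* of a network has a vertex for each node, constraint and probe. *Solid lines* join constraints and probes to their nodes, and each link is a *dashed line*. The *size* of the network is the number of vertices and lines.

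Every formula has a *basic network*, built as follows. A variable becomes two nodes, with one probe on this pair for each occurrence. A clause, padded to three literals by repetition, becomes nodes $s,s',t_1,t_2,t_3$, with $\operatorname{choice}(s;t_1,s')$, $\operatorname{choice}(s';t_2,t_3)$ and the three probes $(s,t_i)$. These probes can take every combination of values except $(0,0,0)$. Link each of them to a probe of its variable, according to the sign of the literal. This network encodes the formula. For a split formula, its solid lines form disjoint planar graphs of bounded size.

**Lemma 3** *A network of size $S$ that encodes $F$ can be turned, by local replacements, into a graph with $O(S)$ nodes and integer weights in $[-3,3]$ that represents $F$. If there are no uniform constraints, the graph has maximum degree three and weights $\pm1$. A drawing of the diagram in which only solid lines cross gives a drawing of the graph with the same number of crossings.*

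**Proof:** We first remove the links. Give each probe private copies of its nodes, drawn next to it and tied to the originals by equalities. Consider a link between probes $(u_0,u_1)$ and $(u_h,u_{h+1})$, where $h=6$ if it demands equal values and $h=7$ otherwise. Add nodes $u_2,\dots,u_{h-1}$ and impose
$$\operatorname{choice}(u_i;u_{i-1},u_{i+1})\quad\text{and}\quad u_{i-1}\not\sim u_{i+1}\qquad(1\le i\le h).$$
These constraints say exactly that the bits $[u_i\sim u_{i+1}]$ alternate, so they imply the link.

Conversely, suppose the link holds. The alternating bits cut $u_1,\dots,u_h$ into at least three runs. Put the first run with $u_1$, the last run with $u_h$, and each other run in a new coalition. All the constraints then hold.

The triples $u_{i-1}u_iu_{i+1}$ form a strip of triangles, which we draw along the dashed line. Each choice lies inside its triangle, and each inequality lies on the side $u_{i-1}u_{i+1}$. The order of the two nodes in a probe is immaterial, so the strip need not twist.

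Next, give each constraint private copies of its nodes. Replace each node by a path with one vertex per incident line, in the order of the drawing, and join that vertex to the corresponding copy. All these edges have weight 1. On the copies of each constraint, place the following piece.

* For an equality or an inequality, use an edge of weight $1$ or $-1$ respectively.
* For $\operatorname{choice}(s;t,u)$, use $v_{st}=v_{su}=1$ and $v_{tu}=-1$. This contributes 1 if the constraint holds, and less otherwise.
* For $\operatorname{uniform}(s,t,u)$, use $v_{st}=v_{su}=2$ and $v_{tu}=-1$, and add a central node $o$ with $v_{os}=3$ and $v_{ot}=v_{ou}=-3$. The best position of $o$ gains 3 if $s$ is apart from both $t$ and $u$, and 0 otherwise. The best total is therefore 3 if the constraint holds, and 2 otherwise.

Let $K$ be the sum of the maxima of all pieces and connecting edges. The structures of value $K$ induce exactly the solutions of the network. In them, the value of each probe is the incidence coordinate of an edge in an end triangle of its strip. The claims on degrees and crossings follow from the construction. □

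We note that a representation with weights $\pm1$ survives subdivision. Replace an edge $e=\{s,t\}$ by a path with $r$ new nodes, one edge of weight $v_e$ and $r$ edges of weight 1. Given the structure on the old nodes, the best contribution of the path is $r+v_e[s\sim t]$. So $K$ increases by $r$, and in structures attaining the new bound, $[s\sim t]$ is an affine function of the path's coordinates. Adding nodes, and edges of weight zero, also preserves a representation.

We now compress the links between blocks. Let $1\le p\le\frac18\log m$ be an integer, and put $q=2^p$ and $\mu=pq^2/2$. Note that $B^2\mu\le m$.

A *half-cable* has a *palette* of $q$ nodes, indexed by $\{0,1\}^p$, with an inequality between each two. It also has $q$ *butterflies*. Each butterfly has the palette as layer 0, followed by $p$ layers of $q$ new nodes, indexed in the same way. Take two indices that differ only in bit $j$, with nodes $s,s'$ in layer $j-1$ and $t,t'$ in layer $j$. They carry a *switch*:
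$$\operatorname{choice}(t;s,s'),\qquad\operatorname{choice}(t';s,s'),\qquad t\not\sim t'.$$
The *setting* of the switch is $[s\sim t]$. A half-cable has $\mu$ switches and size $O(\mu)$.

In any solution, each layer is a permutation of the palette's coalitions, and all combinations of settings are possible. Moreover, the last layer determines the settings. Indeed, suppose a coalition starts at index $a$ and ends at index $a'$. In layer $j$, its index consists of the first $j$ bits of $a'$ and the remaining bits of $a$.

A *cable* consists of two half-cables, with equalities between corresponding palette nodes and between corresponding last-layer nodes. These $q^2+q$ equalities force the two halves to have the same $\mu$ settings, and they allow any common settings.

The *compressed network* of a split formula is obtained from the basic network as follows. For each pair of blocks, divide the links between them into groups of $\mu$, with at most one smaller group. Give each group a cable, with one half in each block. Assign each link in the group its own switch. Replace the link by two links, with suitable signs, from its probes to new probes on the two copies of that switch. The new network still encodes the formula.

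Each block meets $O(m/(B\mu)+B)=O(m/(B\mu))$ cables. It therefore has size $O(m\log m/B)$, and only $O(q^2m/(B\mu))=O(m/(Bp))$ lines leave it. Taking $p=\lfloor\frac18\log m\rfloor$ and applying Lemma 3 proves the following.

**Lemma 4** *Every $(m,B)$-split formula is represented by a graph of maximum degree three with weights $\pm1$, whose nodes are divided into $B$ blocks of size $O(m\log m/B)$. Each block meets $O(m/(B\log m))$* external *edges, that is, edges between different blocks.*

## 4. Tree Decompositions

Here we prove Theorem 1. Components can be treated separately, so let $G$ be connected, with $n\ge2$.

Let $\mathcal F$ be a list of coalition structures over subsets of $N$. We say that $\mathcal F$ *covers* a structure $\mathcal C$ over $N$ if $G$ has a tree decomposition with $\mathcal C(X)\in\mathcal F$ for every bag $X$. The decomposition may depend on $\mathcal C$, and Algorithm 1 does not need to know it.

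---

**Algorithm 1** Coalition structure generation from a list of local structures.

1. INPUT: a connected graph $G$, an IDM valuation $v$, and a list $\mathcal F$
2. OUTPUT: $f(N,\emptyset)$, where $f(D,\mathcal Q)$, for a connected set $D$ and a structure $\mathcal Q$ over $\partial D$, is computed by steps 3–7 and stored
3. $f(D,\mathcal Q)\leftarrow-\infty$
4. **for all** $\mathcal P\in\mathcal F$ over a set $X$ with $\partial D\subseteq X$, $X\cap D\ne\emptyset$ and $\mathcal P(\partial D)=\mathcal Q$
5. &emsp; $Y\leftarrow\partial D\cup(X\cap D)$; let $D_1,\dots,D_r$ be the components of $D\setminus X$
6. &emsp; $f(D,\mathcal Q)\leftarrow\max\{f(D,\mathcal Q),\ v(\mathcal P(Y))-v(\mathcal Q)+\sum_if(D_i,\mathcal P(\partial D_i))\}$
7. **end for**

---

**Lemma 5** *If $\mathcal F$ covers an optimal structure, then Algorithm 1 finds the optimum in time polynomial in $n$ and $|\mathcal F|$.*

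**Proof:** Each $D_i$ is a component of $G-X$ and is smaller than $D$. So the recursion ends, and it stores at most $n|\mathcal F|+1$ values.

By induction on $|D|$, a finite value $f(D,\mathcal Q)$ equals $v(\mathcal E)-v(\mathcal Q)$ for some extension $\mathcal E$ of $\mathcal Q$ to $D\cup\partial D$. To see this, glue $\mathcal P(Y)$ to the extensions found for $D_1,\dots,D_r$ one at a time, and apply (1). This also recovers a structure attaining the output.

Conversely, let $\mathcal C$ be covered, and fix a decomposition that witnesses this. We show by induction that, whenever $\partial D$ lies in a bag,
$$f(D,\mathcal C(\partial D))\ge v(\mathcal C(D\cup\partial D))-v(\mathcal C(\partial D)).$$
The bags that meet $D$ form a subtree, and so do the bags containing any given node of $\partial D$. These subtrees intersect pairwise, so they have a common bag $X$. Step 4 therefore considers $\mathcal P=\mathcal C(X)$. Each $\partial D_i$ lies in $X$, so the induction hypothesis and (1) give the inequality. Taking $D=N$ completes the proof. □

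It remains to find a short list.

**Lemma 6** *From a drawing of $G$ with at most $x$ crossings, one can compute in time $2^{O(\Phi(n,x))}$ a list that covers an optimal structure for every IDM valuation.*

**Proof:** Let $k=\sqrt{n/\lambda+x}$, so that $k\ge1$ and $k\lambda\le\Phi(n,x)$. We show that some optimal structure has a decomposition on whose bags it has short descriptions.

*Step 1: a planar host.* Replace each node by a path with one vertex per incident edge, in the order of the drawing, and put a *crossing vertex* at each crossing. This gives a connected plane graph of maximum degree at most four. It has $O(n+x)$ vertices, since $|E|\le3n+x$. Triangulate each face in a zigzag, which adds at most two edge ends at each corner. Then delete loops and repeated edges.

The result $H$ is planar and has maximum degree at most 12. Its cycle space is generated by triangles, because face boundaries generate the cycle space of a plane graph. This property passes to every contraction of $H$: contraction maps one cycle space onto the other, and sends a triangle to a triangle or to zero.

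Orient $G$ arbitrarily. Let $R_u\subseteq V(H)$ consist of the path of $u$ and the crossing vertices on the edges leaving $u$. Each $R_u$ is connected, and adjacent nodes have sets that meet or are adjacent. A crossing vertex lies in at most two of these sets, and any other vertex lies in one.

*Step 2: colours.* By (1), some optimal structure $\mathcal C$ is connected. For $C\in\mathcal C$, the set $R_C=\bigcup_{u\in C}R_u$ is then connected. Call $C$ *special* if $R_C$ contains a crossing vertex.

The other coalitions have disjoint sets $R_C$, so their adjacency graph is a minor of $H$. Colour it properly with five colours, and merge the coalitions of each colour. By (1), the resulting structure $\mathcal C^*$ is still optimal.

*Step 3: clusters.* Delete the crossing vertices from $H$. At most $12x+1$ components remain. The sets $R_C$ of the special coalitions become disjoint and fall into at most $12x$ connected pieces, since each piece is adjacent to a crossing vertex. Grow the pieces until they fill their components, and keep whole any component without a piece. We obtain $O(x+1)$ connected regions, each meeting at most one special $R_C$.

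Take a rooted spanning tree of each region, and repeatedly cut off a minimal rooted subtree with at least $\lambda$ vertices. This divides the region into connected *clusters* of size $O(\lambda)$, at most one of which has fewer than $\lambda$ vertices. Make each crossing vertex a cluster of its own. In total there are $O(n/\lambda+x)=O(k^2)$ clusters.

Contracting the clusters gives a planar graph, whose treewidth is therefore $O(k)$. Hamann and Weißauer (2016, Theorem 2) prove the following: if a graph contains a cycle, has treewidth $w$, and has its cycle space generated by cycles of length at most $\ell$, then it has a decomposition of width at most $w(\ell-2)$ with connected bags. Here $\ell=3$, and the case of a tree is trivial.

Thus $H$ has a decomposition in which each bag $W$ is a connected union of $O(k)$ clusters. The sets $X_W=\{u:R_u\cap W\neq\emptyset\}$ form a tree decomposition of $G$, and $|X_W|\le2|W|=O(k\lambda)$.

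*Step 4: describing $\mathcal C^*(X_W)$.* Choose a spanning tree $T$ of $W$ that contains a spanning tree of each of its clusters. Record $T$, and record which of its edges join different clusters. As $T$ can be traced by a walk of length less than $2|W|$, there are $|V(H)|\,2^{O(k\lambda)}$ possibilities.

A *token* is a pair $(Z,C)$, where $Z\subseteq W$ is a cluster and $C$ is a special coalition whose set $R_C$ meets $Z$. A cluster has at most two tokens, and it has two only if it is a crossing vertex. Record how many tokens each cluster has, and number them within the cluster.

For each $u\in X_W$, record its colour if its coalition $C$ is not special. Otherwise record the number of the token $(Z,C)$, where $Z$ is the first cluster of $W$, in a fixed order, that meets $R_u$. All this takes $O(k\lambda)$ bits. It determines $\mathcal C^*(X_W)$ once we know which tokens have the same coalition. If $W$ is a single cluster, we already know this.

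*Step 5: identifying tokens.* Otherwise, contract the edges of $T$ inside clusters, discard loops, and slit the sphere along the remaining tree. We obtain a plane graph $J$ in a disc. Each edge of the tree appears twice on the boundary, and each cluster of $W$ appears there as one or more vertices, its *corners*. There are $O(k)$ corners.

For special $C$, let $J_C$ be the subgraph of $J$ induced by $R_C\setminus W$ and all corners of the clusters that meet $R_C$. Each token $(Z,C)$ places a *mark* on each corner of $Z$. Define a partition $\Pi$ of the marks: two marks are together if they have the same $C$ and lie in the same component of $J_C$.

The partition $\Pi$ determines which tokens have the same coalition. Indeed, take a path in $R_C$ between two clusters of $W$, and split it at its vertices in $W$. Each stretch joining different clusters gives a path in $J_C$ between their corners. So two tokens have the same coalition exactly when they are joined by a chain of tokens in which consecutive ones have marks in a common part of $\Pi$.

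*Step 6: counting the partitions $\Pi$.* Number the $t=O(k)$ marks along the boundary. An *arc* is a pair of consecutive marks of one part. Arcs $(i,j)$ and $(i',j')$ *interleave* if $i<i'<j<j'$. We claim that only $O(x)$ pairs interleave.

For each part, fix a spanning tree of its component, and assign to each arc the tree path between its corners. A tree edge lies on at most two of these paths, since the two subtrees it separates cannot alternate around the boundary. Interleaving arcs belong to different parts, and their paths share a vertex by planarity. That vertex lies in two different graphs $J_C$, so it is a crossing vertex or a corner of one. There are at most $12x$ such vertices. Each has degree at most 13 in $J$ and lies in at most two graphs $J_C$, so it is on $O(1)$ paths. This proves the claim.

Now record, for each mark, whether an arc starts there and whether one ends there. For each arc $(i,j)$, record the number $r_j$ of arcs $(i',j')$ with $i<i'<j<j'$. A scan from left to right recovers $\Pi$, since the arc ending at $j$ is the $(r_j+1)$th most recent open arc. As $\sum_j r_j=O(x)$, the number of possibilities is at most
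$$4^t\binom{t+O(x)}{t}=2^{O(k\log(2+x/k))}=2^{O(k\lambda)}.$$
The last step uses $x/k\le\sqrt\lambda\,x/\sqrt n\le\sqrt\lambda\,2^\lambda$.

Let $\mathcal F$ consist of the structures obtained by decoding all descriptions of this form. There are $2^{O(\Phi(n,x))}$ descriptions, each is decoded in polynomial time, and the list does not depend on $v$. It covers $\mathcal C^*$. □

Lemmas 5 and 6 give the running time in Theorem 1. For an edge sum valuation, the difference $v(\mathcal P(Y))-v(\mathcal Q)$ in Algorithm 1 is a sum of edge weights. The entries equal to $-\infty$ do not depend on the weights, and can be discarded. What remains is a max-plus circuit, so Theorem 1 is proved.

## 5. Separator Theorems

We now prove the lower bounds. In each case we represent an arbitrary $(m,B)$-split formula, with $B$ polylogarithmic in $m$. Lemma 2(a) then gives the statement about 3-CNF formulas, while Lemmas 1 and 2(b) give $\operatorname{xc}=2^{\Omega(m)}$.

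**Proof of Theorem 4:** Apply Lemma 4 with $B=\lceil(\log m)^{2/(1-c)}\rceil$. Let $\sigma=\Theta(m\log m/B)$ bound the number of edges in a block, and let $\tau=\Theta(m/\log m)$ bound the total number of external edges. Subdivide each internal edge with $\lceil\sigma^{1/c-1}\rceil$ nodes, and each external edge with $\lceil\tau^{1/c-1}\rceil$ nodes. The number of nodes becomes
$$n=O(B\sigma^{1/c}+\tau^{1/c})=O\big((m/\log m)^{1/c}\big).$$
Hence $m=\Omega(n^c\log n)$. Also, each external edge carries at least $\delta n^{1-c}$ new nodes, for a constant $\delta>0$.

Let the class consist of all subgraphs of these graphs. We must find a separator in a member with $r$ nodes. A *thread* of this member is a component of the subgraph induced by its nodes of degree at most two. Delete one node from each thread with at least $\delta r^{1-c}$ nodes. This deletes at most $r^c/\delta$ nodes.

A cycle that meets a thread contains all of it. So no remaining cycle uses a subdivided external edge. Each remaining 2-connected component is thus a subdivision of a subgraph of one block. The number of edges of this subgraph is at most
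$$\min\{\sigma,\ r/\sigma^{1/c-1}\}\le\sigma^{1-c}\big(r/\sigma^{1/c-1}\big)^c=r^c.$$
Putting the component's nodes of degree three in every bag gives it a decomposition of width $O(r^c)$. Join these decompositions along cut nodes and bridges, and add the deleted nodes to all bags. The width is still $O(r^c)$, and a central bag is a separator. All steps take polynomial time, and none requires knowing the blocks. □

### 5.1 Grid Graphs

A cube of side $\ell$ has room for an arbitrary graph with about $\ell^{d-1}$ edges. The next lemma, proved in the appendix, connects many such cubes.

**Lemma 7** *Fix $d\ge2$. Let $G$ have maximum degree three, and let its nodes be divided into $b^d$ blocks, each having $O(\ell^{d-1})$ nodes and meeting $O(\ell^{d-1}/b)$ external edges. Then a subdivision of $G$ can be found in $Q_d(L)$ in polynomial time, with $L=O(b\ell)$.*

**Proof of Theorem 3:** The grid has a path decomposition of width $O(L^{d-1})$, so the dynamic program of Voice et al. gives the upper bounds.

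For the rest, let $b=\lceil\log^2m\rceil$ and $B=b^d$, and choose $\ell$ with $\ell^{d-1}=\Theta(m/(b^{d-1}\log m))$. The graph of Lemma 4 satisfies the hypotheses of Lemma 7. It therefore has a subdivision in $Q_d(L)$, where $L^{d-1}=O(m/\log m)$. Give the unused edges weight zero. For a prescribed large $L$, we may take $m=\Omega(L^{d-1}\log L)$. □

**Proof of Corollary 1:** The first claim follows from Theorem 1 with $x=0$. For the second, the map $(i,j,z)\mapsto(i+j+z,\,i-j)$ embeds $Q_2(L)$ as a subgraph of a grid with diagonals of side $O(L)$. That grid has pathwidth $O(L)$. □

### 5.2 Nearly Planar Graphs

To prove Theorem 2, we first show that a crossing involving a link costs only a constant number of nodes. The gadget follows the idea of Voice et al. (2012, Figure 6).

**Lemma 8** *Suppose a network of size $S$ encodes $F$, and its diagram is drawn with $y$ crossings, of which $x$ are between two solid lines. Then $F$ is represented by a graph with $O(S+y)$ nodes and integer weights in $[-3,3]$, drawn with $x$ crossings.*

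**Proof:** Where two dashed lines cross, interrupt one of them. Link its two ends to new probes $(s,s')$ and $(t,t')$, keeping the overall sign, and impose $s\sim t$ and $s'\sim t'$. The other dashed line now crosses two solid lines instead.

Now suppose a dashed line crosses a solid line that leads from a node $u$ to a constraint or probe. Put new nodes $s$ and $t$ on the solid line, on either side of the crossing. Impose $u\sim s$, and let the constraint or probe use $t$ in place of $u$. Put new nodes $r,a,a',r'$ in this order along the dashed line, and impose
$$\operatorname{choice}(s;a,a'),\qquad a\not\sim a',$$
$$\operatorname{uniform}(s,a,r),\quad\operatorname{uniform}(t,a,r),\quad\operatorname{uniform}(s,a',r'),\quad\operatorname{uniform}(t,a',r').$$
Draw each ternary constraint inside its triangle, and the inequality between $a$ and $a'$. Put probes $(s,r)$ and $(s,r')$ on the outside. No lines of this gadget cross.

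In a solution, exactly one of $a,a'$ is with $s$. If it is $a$, then $s\sim a\sim r\sim t$ and $r'\not\sim s$, and the other case is symmetric. Thus $s\sim t$, and the two probes have opposite values. Either case can be realised by putting $s,t$ and one of the pairs $\{a,r\}$, $\{a',r'\}$ with $u$, and leaving the other two nodes as singletons.

Link the two ends of the dashed line to these probes, with signs that preserve its demand. Once all crossings on dashed lines have been removed in this way, apply Lemma 3. □

**Proof of Theorem 2:** Let $B=\lceil\log^4m\rceil$, and let $\sigma=O(m\log m/B)$ bound the size of a block. Then $B\sigma^2=O(m^2/\log^2m)$. We give three representations of an $(m,B)$-split formula.

*(A) $O(m^2)$ nodes and no crossings.* Draw the blocks of the basic network in disjoint discs along a horizontal line. In each disc, draw the solid lines without crossings. Add the dashed lines so that each crosses $O(1)$ solid lines and any two cross $O(1)$ times. Links to other blocks leave from the top of the disc, in any prescribed order. The discs contain $O(B\sigma^2)$ crossings in total.

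Each of the $O(m)$ links between blocks goes up, runs across at its own height, and comes down. This adds $O(m^2)$ crossings. No two solid lines cross, and Lemma 8 applies.

*(B) $O(m^2/p)$ nodes and $O(mp4^p)$ crossings, for any integer $1\le p\le\frac18\log m$.* Use the compressed network, which has $\kappa=O(m/\mu)$ cables. Draw the variables and clauses in discs as in (A). Give each cable its own height, and its own column above each of its two blocks. At most $\mu$ dashed lines climb each column. At the top of the column, draw the half-cable in a small disc with $O(\mu^2)$ crossings. The $q^2+q$ equalities run horizontally, in parallel, between the two halves.

Solid lines cross each other only in the small discs, $O(\kappa\mu^2)=O(m\mu)=O(mp4^p)$ times. The horizontal lines cross only dashed lines, $O(\kappa q^2\cdot\kappa\mu)=O(m^2/p)$ times. Since $\mu\le m/B^2$, the total number of crossings is $O(m^2/p)$. Lemma 8 applies again.

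*(C) $O(m\log m)$ nodes and $O(m^2/\log^2m)$ crossings.* Place the nodes of the graph of Lemma 4 on a circle, block by block, and draw the edges as chords in general position. Two edges can cross only if they meet a common block or are both external. There are $O(B\sigma^2+m^2/\log^2m)$ such pairs.

Given $n$ and $x$, let $m=\lfloor\delta\,\Phi(n,x)\rfloor$ for a small constant $\delta>0$. For large $n$, the implied constants below do not depend on $\delta$.

Suppose first that $x\lambda\le n$, so that $m\le2\delta\sqrt{n\lambda}$. If $\lambda<16$, then (A) uses $O(\delta^2n)$ nodes. Otherwise use (B) with $p=\lfloor\lambda/16\rfloor$, which is allowed because $\lambda\le\log(2+\sqrt n)\le2\log m$. It uses $O(\delta^2n)$ nodes, and its number of crossings is
$$O\big(\delta\sqrt n\,\lambda^{3/2}2^{\lambda/8}\big)=O\big(\delta\sqrt n\,(2^\lambda-2)\big)=O(\delta x).$$

Suppose next that $x\lambda>n$. Then $m\le2\delta\lambda\sqrt x$, and both $\lambda$ and $\log m$ are $\Theta(\log n)$. Representation (C) uses $O(\delta^2x)$ crossings. Its number of nodes is $O(\delta\sqrt x\log^2n)$, which is $O(\delta n)$ since $x\le n^2/\log^4n$.

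For small enough $\delta$, each case stays within $n$ nodes and $x$ crossings. □

## 6. Related Work

The closest work is that of Voice et al. (2012). We take from it the model, identity (1), the method of adding up locally optimal components, and the idea of passing a bit through a coalition. Bachrach, Kohli, Kolmogorov and Zadimoghaddam (2013) also prove planar hardness. Hanaka, Kiya, Maei and Ono (2019) obtain a $w^{O(w)}n$ bound for hedonic games of treewidth $w$. Colouring the clusters of a planar graph is a known device (Yarkony, Ihler, & Fowlkes, 2012), and it readily gives the case $x=0$ of Theorem 1. We claim no novelty for that case.

Conditional lower bounds of the form $2^{\Omega(w\log w)}$ were developed by Lokshtanov, Marx and Saurabh (2011), and Baste and Sau (2015) examine how planarity affects them. These bounds allow any polynomial instance size, and so do not give ours. For grids, de Berg, Bodlaender, Kisfaludi-Bak, Marx and van der Zanden (2018) obtain conditional bounds of $2^{\Omega(n^{1-1/d})}$ for many problems. For $d\ge3$, they wire $m$ connections into a cube of side $O(m^{1/(d-1)})$. Lemma 7 is a two-level version of such wiring, and the cables supply the additional logarithm. All these lower bounds assume the Exponential Time Hypothesis. We avoid it, since recent preprints report algorithms that are incompatible with it (Firbas & Sorge, 2026; see also Kundu, Panolan, Saurabh, Xue, & Zehavi, 2026).

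Polytopes of graph partitions were studied by Chopra and Rao (1993). The passage from dynamic programs to extended formulations is due to Martin, Rardin and Campbell (1990), and Avis and Tiwary (2015) transfer lower bounds along reductions from 3-SAT. Our source of hardness is the theorem of Göös et al. (2018). Their bound loses a logarithm to routing, and Lemma 2 confines that loss to the inside of the blocks, where it is harmless. For comparison, the correlation polytope of a graph of treewidth $w$ has extension complexity $2^{O(w+\log n)}$ (Aboulker, Fiorini, Huynh, Macchia, & Seif, 2019). Theorem 3 shows that $P(G)$ admits no such bound.

Algorithm 1 follows the scheme of Bouchitté and Todinca (2001) for optimising over a list of candidate bags. Separators that depend on an unknown solution are used, for example, by Marx and Pilipczuk (2015). The count in Lemma 6 extends the use of non-crossing partitions by Dorn, Penninkx, Bodlaender and Fomin (2010), through a classical encoding of partitions by their arcs (see Kasraoui & Zeng, 2006).

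## 7. Conclusions

For max-plus circuits and extended formulations, the separator method of Voice et al. is optimal up to the constant in the exponent, both in general and on two-layer and higher-dimensional grids. Close to planarity it can be improved, and $\Phi(n,x)$ gives the order of the best exponent for all $x\le n^2/\log^4n$.

Several questions remain. We have not determined the constants in the exponents, and our lower bounds do not extend to semidefinite programs or to algebraic algorithms that use cancellation. It would also be interesting to know whether the exponent $\sqrt{n\log n}$ governs other problems in which one wire can carry one of many identities, such as disjoint paths in graphs with few crossings.

## Appendix A

**Proof of Lemma 1:** Introduce a variable $z_g$ for each gate $g$. Impose $z_g\ge v_e$ or $z_g\ge0$ at an input. At a gate with predecessors $a$ and $b$, impose $z_g\ge z_a+z_b$ for a sum, and both $z_g\ge z_a$ and $z_g\ge z_b$ for a maximum. Write these $O(S)$ inequalities as $Az\ge Dv$.

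The minimum of the output variable is the value of the circuit. By duality, it equals the maximum of $v^\top D^\top y$ over all $y\ge0$ with $A^\top y=e_{\rm out}$. The image of this polyhedron under $D^\top$ thus has the same support function as $P(G)$, and so equals it.

For the second claim, the structures of value $K$ span a face of $P(G)$, which $\pi$ maps onto $P_F$. Taking faces and affine images does not increase extension complexity. □

**Proof of Lemma 7:** We use two standard facts. A loopless multigraph of maximum degree $\Delta$ is a union of $2\Delta$ matchings. Every permutation of $[s]^r$ is a product of $2r-1$ permutations, each changing only one coordinate, and these can be found by bipartite edge colouring (Baumslag & Annexstein, 1991). They give two routing statements.

(i) *In $[b]^d$, demands of maximum degree $\Delta$ can be routed by walks that visit each point $O(\Delta b)$ times.* Extend each matching to a permutation and factor it. Each factor moves only $b$ walks along any grid line.

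(ii) *In $[\ell]^d$, demands of bounded degree between boundary points can be routed by walks that visit each point $O(1)$ times.* Call the last coordinate the height, and first move all endpoints to the bottom face. From the top face, go straight down. From height $h$ on a side face perpendicular to direction $i$, move in that direction until coordinate $i$ equals $h$, and then go down. Each grid line is used $O(1)$ times.

It remains to route a permutation of the bottom face that changes only coordinate $i$. A walk that starts with this coordinate equal to $h$ climbs to height $h$, moves in direction $i$, and descends. Each grid line is used at most twice. This proves (ii).

Now divide $[b\ell]^d$ into $b^d$ cubes of side $\ell$, one for each block. Place the nodes of each block on the bottom face of its cube, with $O(1)$ nodes per point. By (i), route the external edges from cube to cube so that each cube is visited $O(\ell^{d-1})$ times. Spread the passages between two adjacent cubes evenly over the $\ell^{d-1}$ grid edges joining them. Complete these walks, and route the internal edges, by (ii). Every point is then used $O(1)$ times.

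Greedily give each node of $G$, and each step of each walk, an index in $[D]$, so that objects touching a common point have different indices. A constant $D$ suffices. Consider the Cartesian product of the grid $[b\ell]^d$ with the complete graph $K_D$. Put each object in the copy of the grid given by its index, and join consecutive objects of a walk by edges of $K_D$. This yields a subdivision of $G$ in the product.

Finally, we show that the product is a minor of $Q_d(O(b\ell))$. Replace each grid point by a box of constant size. In each box we need $D$ disjoint connected sets that form a $K_D$ minor, such that set $j$ is adjacent to set $j$ of every neighbouring box.

* For $d=2$, take the box $[D]^2\times[2]$. Set $j$ consists of row $j$ in the lower layer and column $j$ in the upper layer. Every row is adjacent to every column.
* For $d\ge3$, take a box of side $D+\binom D2$. Set $j$ consists of the $d$ grid lines through $(j,\dots,j)$. These sets are disjoint. Give each pair $j<j'$ its own value $h>D$, and join $(h,j,\dots,j)$ to $(h,j',\dots,j')$ by changing the last $d-1$ coordinates one after another. These paths are disjoint, and their interiors avoid all the sets.

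Hence $G$ is a minor of $Q_d(O(b\ell))$. As $G$ has maximum degree three, pruning each branch set to a tree with at most three leaves gives a subdivision. □

## References

Aboulker, P., Fiorini, S., Huynh, T., Macchia, M., & Seif, J. (2019). Extension complexity of the correlation polytope. *Operations Research Letters, 47*.

Avis, D., & Tiwary, H. R. (2015). On the extension complexity of combinatorial polytopes. *Mathematical Programming, 153*.

Bachrach, Y., Kohli, P., Kolmogorov, V., & Zadimoghaddam, M. (2013). Optimal coalition structure generation in cooperative graph games. In *Proc. AAAI*.

Baste, J., & Sau, I. (2015). The role of planarity in connectivity problems parameterized by treewidth. *Theoretical Computer Science, 570*.

Baumslag, M., & Annexstein, F. (1991). A unified framework for off-line permutation routing in parallel networks. *Mathematical Systems Theory, 24*.

Beneš, V. E. (1965). *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press.

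Bouchitté, V., & Todinca, I. (2001). Treewidth and minimum fill-in: Grouping the minimal separators. *SIAM Journal on Computing, 31*.

Chopra, S., & Rao, M. R. (1993). The partition problem. *Mathematical Programming, 59*.

de Berg, M., Bodlaender, H. L., Kisfaludi-Bak, S., Marx, D., & van der Zanden, T. C. (2018). A framework for ETH-tight algorithms and lower bounds in geometric intersection graphs. arXiv:1803.10633.

Dorn, F., Penninkx, E., Bodlaender, H. L., & Fomin, F. V. (2010). Efficient exact algorithms on planar graphs: Exploiting sphere cut decompositions. *Algorithmica, 58*.

Firbas, A., & Sorge, M. (2026). Cluster editing in subexponential fixed-parameter time. arXiv:2611.27956.

Göös, M., Jain, R., & Watson, T. (2018). Extension complexity of independent set polytopes. *SIAM Journal on Computing, 47*.

Hamann, M., & Weißauer, D. (2016). Bounding connected tree-width. *SIAM Journal on Discrete Mathematics, 30*. Numbering as in arXiv:1503.01592.

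Hanaka, T., Kiya, H., Maei, Y., & Ono, H. (2019). Computational complexity of hedonic games on sparse graphs. arXiv:1908.11554.

Kasraoui, A., & Zeng, J. (2006). Distribution of crossings, nestings and alignments of two edges in matchings and partitions. *Electronic Journal of Combinatorics, 13*.

Kundu, M., Panolan, F., Saurabh, S., Xue, J., & Zehavi, M. (2026). After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668.

Lokshtanov, D., Marx, D., & Saurabh, S. (2011). Slightly superexponential parameterized problems. In *Proc. SODA*.

Martin, R. K., Rardin, R. L., & Campbell, B. A. (1990). Polyhedral characterization of discrete dynamic programming. *Operations Research, 38*.

Marx, D., & Pilipczuk, M. (2015). Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. In *Proc. ESA*.

Voice, T., Polukarov, M., & Jennings, N. R. (2012). Coalition structure generation over graphs. *Journal of Artificial Intelligence Research, 45*. arXiv:1401.6428.

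Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences, 43*.

Yarkony, J., Ihler, A., & Fowlkes, C. C. (2012). Fast planar correlation clustering for image segmentation. arXiv:1208.0378.
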